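# Minimaxity and admissibility of generalized Bayes estimators of partially ordered scale parameters in scale mixtures of exponential distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two scale mixtures of exponential distributions with ordered scales, Mondal and Patra showed that the invariant prior, restricted to the order, gives estimators that dominate the best affine equivariant estimator (BAEE). We determine how far this principle extends. For any number of populations and any partial order, the generalized Bayes estimator of a parameter is minimax if and only if the order places at most one parameter below it and at most one above it. The criterion does not depend on the sample sizes or the mixing distribution. It holds for all location families with positive log-concave densities, under differentiable strictly convex losses. In the mixture model, under a moment condition, we prove that the estimator is admissible whenever it is minimax. We then obtain an explicit admissible minimax estimator of every parameter under every partial order, depending on at most four sums. Admissibility refers to location invariant estimators, or to all estimators if the locations are known. The results are applied to the multivariate Lomax and exponential inverse Gaussian distributions.

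## 1 Introduction

Lindley and Singpurwalla (1986) introduced scale mixtures of exponential distributions to describe components that share a random environment. Given a mixing variable $\tau>0$ with known distribution $H$, we observe $k$ independent samples, the $j$th of size $p_j$ from $Exp(\mu_j,\sigma_j/\tau)$. Let $S_j$ be the sum of the excesses of the $j$th sample over its minimum. Then
$$
S_j=\sigma_jG_j/\tau,\qquad G_j\sim Gamma(a_j,1),\qquad j=1,\dots,k, \tag{1}
$$
where $a_j=p_j-1$ and $G_1,\dots,G_k,\tau$ are independent. We allow any real $a_j\ge1$. Thus (1) also covers known locations, with $a_j=p_j$, and variances in scale mixtures of normal distributions.

Higher stress shortens life, so the design of a life test orders the $\sigma_j$. The order is only partial if two stresses are varied, or if several treatments are compared with a control. Let $\prec$ be any strict partial order on $\{1,\dots,k\}$, and assume that
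$$
\sigma_j\le\sigma_l\quad\text{whenever } j\prec l. \tag{2}
$$
We call $j$ a *predecessor* of $i$ if $j\prec i$, and a *successor* if $i\prec j$. These need not be immediate neighbours of $i$.

Most earlier work on generalized Bayes estimation under (2) concerns two populations. Blumenthal and Cohen (1968) studied two ordered translation parameters. Cohen and Sackrowitz (1970) proved componentwise minimaxity and admissibility for two normal means. Kubokawa and Saleh (1994), Misra et al. (2002) and Garg and Misra (2021) obtained smooth improved estimators in other families. Mondal and Patra (2025) treated model (1) with $k=2$, and Bajpai and Patra (2026) treated its normal counterpart. Kourouklis (2026) gave a general theory of improvement for a single scale mixture.

For more populations, Hartigan (2004) proved that the uniform prior on a convex set improves the *total* squared error risk for a normal mean vector. Kumar and Sharma (1989) had found that componentwise minimaxity can fail for three ordered normal means. Iliopoulos (2000) gave smooth improvements for the middle one of three. Under a tree order, restricted maximum likelihood can do worse than ignoring the order (Lee, 1988), and Hwang and Peddada (1994) proposed isotonic-type alternatives for partial orders. Truncated improvements for several exponential scales appear in Vijayasree et al. (1995) and Kayal and Patra (2023). See van Eeden (2006) for a survey. To our knowledge, the minimax components have not been identified for general partial orders, even for normal means.

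We estimate one parameter $\sigma_i$ under either of the losses
$$
\text{Symmetric loss: } L_1=\frac{\delta}{\sigma_i}+\frac{\sigma_i}{\delta}-2,\qquad
\text{Stein's loss: } L_2=\frac{\delta}{\sigma_i}-\ln\frac{\delta}{\sigma_i}-1 .
$$
For $L_1$ we assume $a_i>1$ and $E\tau+E\tau^{-1}<\infty$. For $L_2$ we assume $E\tau^{-1}+E|\ln\tau|<\infty$.

**Lemma 1** (Mondal and Patra, 2025). *The BAEE of $\sigma_i$ is*
$$
\delta_i^0=\Big(\frac{E\tau}{a_i(a_i-1)E\tau^{-1}}\Big)^{1/2}S_i\ \text{ under } L_1,\qquad
\delta_i^0=\frac{S_i}{a_iE\tau^{-1}}\ \text{ under } L_2 .
$$

Let $\delta_i^B$ be the generalized Bayes estimator for the prior $\prod_j d\sigma_j/\sigma_j$ restricted to (2). Our contributions are as follows.

- (i) $\delta_i^B$ is minimax if and only if $i$ has at most one predecessor and at most one successor. We prove this in a general log-concave model.
- (ii) $\delta_i^B$ is admissible whenever $i$ has at most one successor, although its prior is improper in all $k$ dimensions.
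- (iii) For every order and every $i$, we give an admissible minimax estimator in closed form.

Section 2 contains (i), and Section 3 contains (ii) and (iii). Section 4 gives applications and some exact risks, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Minimaxity of the generalized Bayes estimator

For fixed $s\in(0,\infty)^k$, put
$$
\Lambda_q(s)=P\big(G_j/s_j\ge G_l/s_l\ \text{ whenever } j\prec l\big),
$$
where the shape of $G_i$ is changed to $a_i+q$. The prior is invariant under a common change of scale. Hence, a posteriori, $\tau$ has law $H$ and is independent of the rates $\tau/\sigma_j$. These rates are distributed as $G_j/s_j$, conditioned on the event defining $\Lambda_0(s)$. Computing the posterior means of $\sigma_i^{\pm1}$ gives
$$
\delta_i^B=\delta_i^0\Big(\frac{\Lambda_{-1}(S)}{\Lambda_1(S)}\Big)^{1/2}\ \text{ under } L_1,\qquad
\delta_i^B=\delta_i^0\,\frac{\Lambda_0(S)}{\Lambda_1(S)}\ \text{ under } L_2. \tag{3}
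$$

We study minimaxity in the more general model
$$
X_j=\theta_j+\varepsilon_j+T,\qquad \theta\in\Theta=\{\theta\in\mathbb R^k:\theta_j\le\theta_l\text{ whenever }j\prec l\}. \tag{4}
$$
Here $\varepsilon_1,\dots,\varepsilon_k,T$ are independent, and $\varepsilon_j$ has a log-concave density $f_j$ that is positive on $\mathbb R$. The loss is $\rho(\delta-\theta_i)$, where $\rho\ge0$ is differentiable, strictly convex and tends to infinity at $\pm\infty$. We assume that $E\rho(\varepsilon_i+T+c)<\infty$ for all $c$. The law of $T$ is otherwise arbitrary.

Taking logarithms in (1) gives (4), with $\varepsilon_j=\ln G_j$ and $T=-\ln\tau$. The two losses become $\rho(y)=e^y+e^{-y}-2$ and $\rho(y)=e^y-y-1$.

The best estimator of the form $X_i+c$ has constant risk $R_0=\min_cE\rho(\varepsilon_i+T+c)$. This is also the minimax risk over $\Theta$, by a classical argument. Write $\eta=X-\theta$ and note that $\Theta$ contains arbitrarily large cubes. The average risk of any estimator over a cube of side $n>2M$ is at least
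$$
(1-2M/n)^k\inf_cE\big[\rho(\eta_i+c);\ \max_j|\eta_j|\le M\big].
$$
This tends to $R_0$ as $n\to\infty$ and then $M\to\infty$. Thus an estimator is minimax exactly when its risk never exceeds $R_0$. See Marchand and Strawderman (2012) for general results of this kind.

**Theorem 1.** *In model (4), let $\delta$ be the generalized Bayes estimator of $\theta_i$ for Lebesgue measure on $\Theta$.*

*(i) Suppose that $i$ has at most one predecessor $l$ and at most one successor $r$. Then $R(\theta,\delta)\le R_0$ for every $\theta\in\mathbb R^k$ with $\theta_l\le\theta_i\le\theta_r$, where an inequality with a missing index is omitted. In particular, $\delta$ is minimax.*

*(ii) If $i$ has at least two predecessors or at least two successors, then $R(\theta,\delta)>R_0$ for some $\theta\in\Theta$.*

**Proof.** See Appendix 6.1.

**Corollary 2.1.** *Under $L_1$ or $L_2$, and for every $H$, the estimator $\delta_i^B$ is minimax if and only if $i$ has at most one predecessor and at most one successor.*

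**Remark 1.** For the usual designs the criterion gives the following.

| Order | Minimax components |
|---|---|
| Simple order, $k=2$ | both |
| Simple order, $k=3$ | the middle one only |
| Simple order, $k\ge4$ | none |
| A control and at least two treatments | every treatment, but not the control |
| $2\times2$ matrix order | the two incomparable cells |
| Any larger matrix order | none |

All components are minimax only if the order consists of disjoint pairs and isolated points. So the two-population order is the only nontrivial connected one for which this prior works for every parameter.

**Remark 2.** Theorem 1 covers normal, logistic, Laplace and extreme value errors, which may differ between populations. It also allows each population in (1) an additional independent mixing variable whose logarithm has a log-concave density.

## 3 Admissible improved estimation for $\sigma_i$

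We return to model (1). Admissibility is understood among all estimators based on $(S_1,\dots,S_k)$, with no scale equivariance required. We assume that, for every $q\ge0$,
$$
E\big[(\tau+\tau^{-1})|\ln\tau|^q\big]<\infty\ \text{ under } L_1,\qquad
E\big[(1+\tau^{-1})|\ln\tau|^q\big]<\infty\ \text{ under } L_2. \tag{5}
$$

**Theorem 2.** *Assume (5), and let $i$ have at most one successor. Then any estimator whose risk is nowhere larger than that of $\delta_i^B$ on (2) equals $\delta_i^B$ almost everywhere. In particular, $\delta_i^B$ is admissible.*

**Proof.** See Appendix 6.2.

**Corollary 3.1.** *Under (5), $\delta_i^B$ is admissible and minimax if and only if $i$ has at most one predecessor and at most one successor.*

When the criterion fails, pooling restores it. Let $\mathcal L$, $\mathcal U$ and $\mathcal I$ be the sets of predecessors of $i$, successors of $i$, and indices incomparable with $i$. For each nonempty block $B$, put $S_B=\sum_{j\in B}S_j$ and $G_B=\sum_{j\in B}G_j$. Define
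$$
\Lambda_q^*(s)=P\Big(\frac{G_{\mathcal L}}{s_{\mathcal L}}\ge\frac{G_i}{s_i}\ge\frac{G_{\mathcal U}}{s_{\mathcal U}},\quad
\frac{G_{\mathcal L}}{s_{\mathcal L}}\ge\frac{G_{\mathcal I}}{s_{\mathcal I}}\ge\frac{G_{\mathcal U}}{s_{\mathcal U}}\Big),
$$
where $G_i$ has shape $a_i+q$ and inequalities involving an empty block are omitted. Let $\delta_i^*$ be given by (3) with $\Lambda^*$ in place of $\Lambda$.

**Theorem 3.** *For every partial order and every $i$, the estimator $\delta_i^*$ is minimax. Under (5) it is also admissible, and it dominates the BAEE unless $i$ is incomparable with every other index.*

**Proof.** The estimator $\delta_i^*$ is the estimator (3) for the pooled populations, under the order $\mathcal L\prec i\prec\mathcal U$, $\mathcal L\prec\mathcal I\prec\mathcal U$.

Write $S_B=\bar\sigma_BG_B/\tau$, where $\bar\sigma_B=\sum_{j\in B}\sigma_jG_j/G_B$. The proportions $G_j/G_B$ are independent of the totals $G_B$ and of $\tau$. Given these proportions, the pooled data therefore follow (1), with $\bar\sigma_{\mathcal L}\le\sigma_i\le\bar\sigma_{\mathcal U}$. The value $\bar\sigma_{\mathcal I}$ need not obey the pooled order, but Theorem 1(i) does not require this. Hence the conditional risk, and so the risk, is at most $R_0$.

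Suppose that $\delta'$ has risk nowhere larger than that of $\delta_i^*$ and differs from it on a set of positive measure. Both losses are strictly convex in $\ln\delta$, so $\delta''=(\delta'\delta_i^*)^{1/2}$ has strictly smaller risk everywhere. Consider the parameters that are constant on each block and obey the pooled order. They satisfy (2), and the block sums are sufficient for them. Taking the conditional expectation of $\ln\delta''$ given these sums contradicts Theorem 2 for the pooled model.

It remains to see that $\delta_i^*\ne\delta_i^0$ on an open set, since the preceding paragraph then shows that their risks differ. If $\mathcal U\ne\emptyset$, multiply $s_{\mathcal L}$ and $s_{\mathcal I}$ by a common factor tending to zero. If $\mathcal U=\emptyset$ and $\mathcal L\ne\emptyset$, let $s_{\mathcal I}\to\infty$. In each case the continuous function $\delta_i^*$ tends to a two-population estimator (3), which differs from $\delta_i^0$ by Lemma 2 below. ∎

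**Remark 3.** The mixing distribution enters $\delta_i^*$ only through the constant in the BAEE. For integer shapes, $\Lambda_q^*$ is a rational function of the block sums, because it is a monomial times the Laplace transform of a polynomial on a polyhedral cone.

## 4 Application

### 4.1 Multivariate Lomax distribution

Let $\tau\sim Gamma(b,1)$ with $b>1$. Then (5) holds, $E\tau=b$ and $E\tau^{-1}=1/(b-1)$.

**Corollary 4.1.** *Under any partial order, admissible minimax estimators of $\sigma_i$ for $L_1$ and $L_2$ are, respectively,*
$$
\Big(\frac{b(b-1)\,\Lambda_{-1}^*(S)}{(p_i-1)(p_i-2)\,\Lambda_1^*(S)}\Big)^{1/2}S_i
\qquad\text{and}\qquad
\frac{(b-1)\,\Lambda_0^*(S)}{(p_i-1)\,\Lambda_1^*(S)}\,S_i .
$$

The gains and losses in Theorem 1 can be large. Take Stein's loss, the simple order and all $p_j=2$. The Laplace transform of the cone of rates is $\prod_j(s_1+\dots+s_j)^{-1}$, so
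$$
\delta_i^B=(b-1)\Big/\sum_{j\ge i}(S_1+\dots+S_j)^{-1}.
$$
At equal scales, the risk of $\delta_k^B$ exceeds $R_0$ by $k-1-\sum_{j<k}1/j$. This excess is zero for $k=2$ and grows linearly in $k$. For $k=3$, the risk of the middle component at equal scales is $R_0-(9/2-6\ln2)$.

When $b=3$ we have $R_0=3/2-\ln 2$. With $k=3$, the relative risk improvement over the BAEE is then about $42\%$ for $\sigma_2$ and $-62\%$ for $\sigma_3$.

### 4.2 Exponential inverse Gaussian (E-IG) distribution

Let $\tau\sim IG(m,n)$. All moments of $\tau$ and $\tau^{-1}$ are finite, $E\tau=m$ and $E\tau^{-1}=1/m+1/n$.

**Corollary 4.2.** *Under any partial order, admissible minimax estimators of $\sigma_i$ for $L_1$ and $L_2$ are, respectively,*
$$
\Big(\frac{m\,\Lambda_{-1}^*(S)}{(p_i-1)(p_i-2)(1/m+1/n)\,\Lambda_1^*(S)}\Big)^{1/2}S_i
\qquad\text{and}\qquad
\frac{\Lambda_0^*(S)\,S_i}{(p_i-1)(1/m+1/n)\,\Lambda_1^*(S)} .
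$$

## 5 Concluding remarks

Whether the restricted invariant prior gives a minimax estimator of a component is decided by counting its predecessors and successors. Pooling each of these two groups always meets the criterion, and in the mixture model the resulting estimator is admissible.

Two questions are not settled here. We have not decided the admissibility of the non-minimax estimator $\delta_i^B$ when $i$ has several successors. When the locations are unknown, we make no admissibility claim against estimators that use the sample minima.

## 6 Appendix

### 6.1 Proof of Theorem 1

**Reductions.** Let $\mathbf 1=(1,\dots,1)$. The prior is invariant under translation by multiples of $\mathbf 1$, so $\delta(x+c\mathbf 1)=\delta(x)+c$. A posteriori, $T$ keeps its law and is independent of $\theta+T\mathbf 1$. Hence both $\delta$ and its risk are those of the model with $T=0$ and loss $y\mapsto E\rho(y+T)$. This loss satisfies the same assumptions, so we take $T=0$.

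By adding constants to the estimator and to $X_i$, we may also assume that $\rho$ is minimized at $0$ and that $E\rho'(\varepsilon_i)=0$. Then $X_i$ has risk $R_0$. Convexity gives $E|\rho'(\varepsilon_i+c)|<\infty$ for all $c$.

**Lemma 2.** *Let $q>0$ and let $h$ be continuous and nondecreasing. If the integrals converge absolutely, then $\int\rho'qh\ge h(0)\int\rho'q$, with strict inequality unless $h$ is constant. The inequality is reversed for nonincreasing $h$.*

**Proof.** We have $\rho'(y)\{h(y)-h(0)\}\ge0$, and $\rho'(y)\ne0$ for $y\ne0$. ∎

Let $W(x)$ be the probability that the vector with $i$th coordinate $0$ and other coordinates $x_j-\varepsilon_j$ lies in $\Theta$. The posterior density of $\theta_i$ at $t$ is proportional to $f_i(x_i-t)W(x-t\mathbf 1)$. Put
$$
\Psi(x)=\int\rho'(y)f_i(x_i+y)W(x+y\mathbf 1)\,dy .
$$
Then $d\mapsto\Psi(x-d\mathbf 1)$ is strictly increasing, and $\delta(x)$ is its zero. In particular, $\delta$ is continuous and has the sign of $-\Psi$.

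Let $\bar F_j$ be the survival function of $\varepsilon_j$. For the two-point order $l\prec i$, denote the estimator by $\delta_l(x_l,x_i)$. Its function $\Psi$ is
$$
\Psi_l(w,z)=\int\rho'(y)f_i(z+y)\bar F_l(w+y)\,dy ,
$$
which extends continuously to $w=\pm\infty$.

**Lemma 3.** *(a) The estimator $\delta$ is nondecreasing in every coordinate.*

*(b) If $i$ has no predecessor, then $\delta(x)\le x_i$. If its only predecessor is $l$, then $\delta(x)\le\delta_l(x_l,x_i)$.*

**Proof.** (a) A nonnegative function $p$ is MTP$_2$ if $p(u\vee v)p(u\wedge v)\ge p(u)p(v)$. This property is preserved by products and by integrating out coordinates (Karlin and Rinott, 1980). The set $\Theta$ is a lattice and each $f_j$ is log-concave, so $1_\Theta(\theta)\prod_jf_j(x_j-\theta_j)$ is MTP$_2$ in $(x,\theta)$. Integrate out all $\theta_j$ with $j\ne i$. It follows that the posterior law of $\theta_i$ increases with $x$ in likelihood ratio order, and Lemma 2 gives (a).

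(b) If there is no predecessor, $W(x+y\mathbf 1)$ is nondecreasing in $y$, and Lemma 2 applies.

If $l$ is the only predecessor, no other index lies below $l$ or $i$. With $U=x_l-\varepsilon_l$ we therefore have
$$
W(x-t\mathbf 1)=\bar F_l(x_l-t)\,E[\psi(U,t)\mid U\le t].
$$
Here $\psi(u,t)$ is the probability of the remaining constraints when $\theta_l=u$ and $\theta_i=t$. It is nonincreasing in both arguments. The law of $U$ given $U\le t$ increases stochastically with $t$. Hence $W(x+y\mathbf 1)/\bar F_l(x_l+y)$ is nondecreasing in $y$, and Lemma 2 applies again. ∎

We write risk differences as integrals, in the spirit of Kubokawa (1994). When $\theta_i=0$,
$$
\Delta^+:=E\{\rho(\delta\vee X_i)-\rho(X_i)\}=\int\rho'(y)\,P\big(X_i-y\le0<\delta(X-y\mathbf 1)\big)\,dy. \tag{6}
$$
The negative part of this integral is at most $\int_{y<0}|\rho'(y)|P(X_i\le y)\,dy<\infty$. The same bound justifies the changes in the order of integration below.

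**Proof of (i).** By equivariance take $\theta_i=0$. The risk difference is $\Delta^++\Delta^-$, where $\Delta^-=E\{\rho(\delta\wedge X_i)-\rho(X_i)\}$. Changing all signs and reversing the order interchanges the two terms. So it suffices to prove $\Delta^+\le0$.

If there is no predecessor, $\Delta^+=0$ by Lemma 3(b). Otherwise let $Y$ collect the observations other than $X_l$ and $X_i$, and replace $\delta(X-y\mathbf 1)$ in (6) by $\delta(X_l-y,X_i-y,Y)$. By Lemma 3(a), this enlarges the event when $y>0$ and shrinks it when $y<0$. It therefore cannot decrease the integral.

For fixed $z$ and $Y$, the set $\{w:\delta(w,z,Y)>0\}$ is an interval $(e,\infty)$, with $e=e(z,Y)\in[-\infty,\infty]$. Since $Y$ is independent of $(X_l,X_i)$,
$$
\Delta^+\le E\int_{-\infty}^0\Psi_l\big(e(z,Y)-\theta_l,\,z\big)\,dz .
$$
By Lemma 3(b), $\Psi_l(w,z)<0$ for every $w>e$. Also $\Psi_l(\infty,z)=0$. Since $\theta_l\le0$, the integrand is nonpositive by continuity. This proves (i).

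**Proof of (ii).** By reflection, suppose that $i$ has at least two predecessors.

*Step 1: reduction to three populations.* Choose a maximal predecessor $l$, and then a maximal element $j$ of the remaining predecessors. The order on $Q=\{j,l,i\}$ is either the chain $j\prec l\prec i$, or has $j$ and $l$ incomparable.

Let $\theta^{(M)}$ equal $0$ on $Q$, $-M$ on the other predecessors of $i$, and $M$ elsewhere. By the choice of $j$ and $l$, $\theta^{(M)}\in\Theta$ for $M>0$. As $M\to\infty$, the constraints between the three groups hold with probability tending to one. Hence
$$
W(\theta^{(M)}+x+y\mathbf 1)\to c(x)\,W_Q(x_Q+y\mathbf 1),
$$
where $W_Q$ refers to the order on $Q$ and $c(x)>0$ does not depend on $y$. By dominated convergence, $\delta(\theta^{(M)}+x)\to\delta_Q(x_Q)$. By Fatou's lemma, it suffices to show that $\delta_Q$ has risk greater than $R_0$ at $\theta_Q=0$.

We now work on $Q$ at $\theta=0$. Here $W(x+y\mathbf 1)$ is strictly decreasing in $y$, so $\delta>x_i$ by Lemma 2. Thus the risk difference equals (6). The hazard rate $h_j=f_j/\bar F_j$ is nondecreasing by log-concavity. It is not constant, since it tends to zero at $-\infty$.

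*Step 2: the chain.* Use the coordinates $z=x_i$, $w=x_l$ and $u=x_j-x_l$. Define
$$
K_u(w)=\int_w^\infty f_l(s)\bar F_j(s+u)\,ds,\qquad k_u(w)=\int_w^\infty f_l(s)f_j(s+u)\,ds .
$$
Then $W=K_u(w)$. The ratio $k_u(w)/K_u(w)$ is a weighted average of $h_j(s+u)$ over $s>w$. It is therefore nondecreasing and nonconstant in $w$.

For fixed $z<0$ and $u$, the set $\{w:\delta>0\}$ is an interval $(e,\infty)$. We have $e>-\infty$, because $\Psi\to K_u(-\infty)E\rho'(\varepsilon_i-z)>0$ as $w\to-\infty$. Formula (6) becomes
$$
\int_{z<0}\int_{\mathbb R}\Big\{\int\rho'(y)f_i(z+y)\,k_u(e+y)\,dy\Big\}\,du\,dz .
$$
The inner integral is zero if $e=\infty$. If $e$ is finite, the same integral with $K_u$ in place of $k_u$ is the value of $\Psi$ at a zero of $\delta$, so it vanishes. Lemma 2 then shows that the inner integral is strictly positive. Since $\delta>0$ at $z=0$, the endpoint $e$ is finite on a nonempty open set of $(z,u)$ with $z<0$. Hence (6) is positive.

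*Step 3: two incomparable predecessors.* Now $W=\bar F_j(x_j)\bar F_l(x_l)$. By Lemma 2, $\delta>\delta_j(x_j,x_i)>x_i$. Also $\delta\to\delta_j$ as $x_l\to-\infty$.

For fixed $z=x_i<0$ and $w=x_j$, write $\{x_l:\delta>0\}=(e,\infty)$. Then (6) equals $\int_{z<0}\int I(w,z)\,dw\,dz$, where
$$
I(w,z)=\int\rho'(y)f_i(z+y)f_j(w+y)\bar F_l(e+y)\,dy .
$$
There are three cases.

- If $e=\infty$, then $I=0$.
- If $e$ is finite, the integral with $\bar F_j$ in place of $f_j$ vanishes. Lemma 2 with $h=h_j(w+\cdot)$ gives $I>0$.
- We have $e=-\infty$ exactly when $\delta_j(w,z)\ge0$. Since $\Psi_j(-\infty,z)>0$, the set of such $w$ is empty or is $[w^*,\infty)$ with $\Psi_j(w^*,z)=0$. Its contribution is $\int_{w^*}^\infty I\,dw=\Psi_j(w^*,z)=0$.

Since $\delta>\delta_j>x_i$, any point can be translated along $\mathbf 1$ so that $\delta>0>\delta_j>x_i$. The second case therefore occurs on a nonempty open set. Hence (6) is positive, which proves (ii). ∎

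### 6.2 Proof of Theorem 2

We use the method of Blyth (1951). We first find a second prior that gives the same estimator but is improper in at most three directions. We then taper it at different rates in these directions, an idea suggested by work on estimating one coordinate of a location vector (Berger, 1976).

Write $x_j=\ln s_j$, $\theta_j=\ln\sigma_j$, $\lambda_j=1/\sigma_j$ and $T=-\ln\tau$. Let $r$ be the successor of $i$, if there is one, and let $D$ be the set of all indices other than $i$ and $r$. No element of $D$ lies above $i$ or $r$. Let
$$
A_x=\{G_j/s_j\ge G_l/s_l\text{ whenever }j\prec l\}.
$$
Positive constants $c,C$ may change from line to line. They depend only on the order, the shapes, the loss and $H$.

*Step 1: a second prior.* The original prior is $\prod_j\lambda_j^{-a_j}F(\lambda)\,d\lambda$, where
$$
F(\lambda)=\prod_j\lambda_j^{a_j-1}\cdot 1\{\lambda_j\ge\lambda_l\text{ whenever }j\prec l\}.
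$$
Suppose that $D\ne\emptyset$. Let $K$ be its set of minimal elements, and put $n=|K|$ and $s_D=\sum_{j\in D}s_j$.

A coordinate $j\in K$ enters $F$ only through the factor $\lambda_j^{a_j-1}1\{\lambda_j\ge\bar\lambda_j\}$. Here $\bar\lambda_j=\max\{\lambda_l:j\prec l\}$, with $\max\emptyset=0$, involves no coordinate in $K$. Since $a_j\ge1$, this factor is nondecreasing in $\lambda_j$. For each $j\in K$, replace this factor times $d\lambda_j$ by its Stieltjes measure. This gives a positive measure $F_1$ on the closed cone. Integration by parts shows that the Laplace transform in the coordinates of $K$ is multiplied by $\prod_{j\in K}s_j$.

Give $(\nu,t)$ the measure $F_1(d\nu)\,t^{n-1}dt/\Gamma(n)$, $t>0$, and put $\lambda=\nu+t1_D$. The vector $\lambda$ is positive. It satisfies the order restriction because no element of $D$ lies above $i$ or $r$. Let $\Pi$ be the resulting measure of $(\lambda,t)$, multiplied by $\prod_j\lambda_j^{-a_j}$. The measure $F_1$ is homogeneous of degree $\sum_ja_j-n$, so $\Pi$ is invariant under a common scaling of $(\lambda,t)$.

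First let $\tau=1$. Since $\lambda\cdot s=\nu\cdot s+ts_D$, the marginal density of $x$ under $\Pi$ is
$$
g(x)P(A_x),\qquad g(x)=\prod_{j\in K}\frac{s_j}{s_D}.
$$
A posteriori, $(\lambda_i,\lambda_r)$ has the same law as under the original prior, and $ts_D$ is an independent $Gamma(n,1)$ variable $G_D$. For general $H$, scale invariance gives the same marginal density and the same statements for $(\tau\lambda,\tau t)$, with $\tau\sim H$ independent. In particular, $\delta_i^B$ is generalized Bayes for $\Pi$. If $D=\emptyset$, let $\Pi$ be the original prior and put $g=1$.

Put $\theta_D=-\ln t$ and $x_D=\ln s_D$. Let $J$ consist of those of the two symbols $r,D$ that are present. We have shown that the posterior law of $(x_B-\theta_B)_{B\in J\cup\{i\}}$ is the law of
$$
\eta=(\ln G_B+T)_{B\in J\cup\{i\}}\quad\text{given }A_x .
$$

*Step 2: posterior estimates.* Let $P^+$ be $P$ tilted by $e^{\eta_i}$. Let $P^-$ be $P$ tilted by $e^{-\eta_i}$ under $L_1$, and let $P^-=P$ under $L_2$. Under each of these laws the gamma variables and $T$ are independent. The logarithms of the gamma variables have exponential tail bounds, and $T$ has all moments by (5). Write $E_x^\pm$ for expectation under $P^\pm(\cdot\mid A_x)$.

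Define the largest violation of the order, and the smallest margin at $i$, by
$$
v=\max_{j\prec l}(x_j-x_l)_+,\qquad \gamma=\min\{x_l-x_j: j\prec l,\ i\in\{j,l\}\}.
$$
An empty maximum is $0$ and an empty minimum is $\infty$. Then
$$
ce^{-Cv}\le P^\pm(A_x)\le Ce^{-cv},\qquad E_x^\pm(1+|\eta|)^q\le C_q(1+v)^q, \tag{7}
$$
and the same bounds hold for $P$.

The upper bound on the probability follows from the tail bounds. For the lower bound, number the indices by $n_j\in\{1,\dots,k\}$ so that $j\prec l$ implies $n_j<n_l$. The event $A_x$ occurs if $\ln G_j+(v+1)n_j\in[-1,0]$ for all $j$, and this has probability at least $ce^{-Cv}$. The moment bound follows because $P^\pm(|\ln G_B|>z\mid A_x)\le Ce^{Cv-cz}$ and $T$ is independent of $A_x$.

Put $\beta_G=E^+\ln G_i-E^-\ln G_i>0$ and $\beta_T=E^+T-E^-T\ge0$. Define
$$
\kappa=\frac{\beta_T}{\beta_G+\beta_T}\in[0,1),\qquad \ell_B(\theta)=\theta_B-\kappa\theta_i\quad(B\in J).
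$$
We claim that
$$
\beta(x):=\sum_{B\in J}\big|E_x^+\ell_B(\eta)-E_x^-\ell_B(\eta)\big|\le C\min\{1+v,\ e^{Cv-c\gamma}\}. \tag{8}
$$
The first bound follows from (7). For the second, let $A'\supset A_x$ be the event obtained by dropping the constraints that involve $i$. Conditioning on $A'$ does not affect $(G_i,T)$, and the other variables have the same conditional law under $P^+$ and $P^-$. Given $A'$, the two means of $\ell_B(\eta)$ therefore differ by $\beta_T-\kappa(\beta_G+\beta_T)=0$.

For any integrable $Z$ and either law,
$$
|E(Z\mid A_x)-E(Z\mid A')|\le\frac{E(|Z|;A'\setminus A_x)}{P(A_x)}+\frac{E|Z|\,P(A'\setminus A_x)}{P(A_x)^2}.
$$
Since $P^\pm(A'\setminus A_x)\le Ce^{-c\gamma}$, the Cauchy–Schwarz inequality and (7) give (8).

*Step 3: the taper.* For $0<\alpha<1<M$, define
$$
N=(1+\theta_i^2)^{1/2}+\sum_{B\in J}\ell_B(\theta)^2,\qquad
\chi=N^{-\alpha}(1+N/M)^{-3},\qquad \omega=\alpha+\frac{N}{N+M}.
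$$
Use $\theta_i$ and the $\ell_B$ as coordinates. Uniformly in $\alpha$ and $M$, the first derivatives of $\chi$ in the $\ell_B$ are $O(\omega\chi N^{-1/2})$. Its derivative in $\theta_i$ and all its second derivatives are $O(\omega\chi N^{-1})$.

Along the segment from $x$ to $x-\eta$, the function $N$ changes by a factor of at most $C(1+|\eta|)^2$ in either direction. Taylor's formula gives
$$
\chi(x-\eta)=\chi(x)-\sum_{B\in J}\frac{\partial\chi}{\partial\ell_B}(x)\,\ell_B(\eta)+O\big(\omega\chi N^{-1}(1+|\eta|)^{14}\big).
$$
Here and below, $N,\chi,\omega$ without arguments are evaluated at $x$. Put $u^\pm=E_x^\pm\chi(x-\eta)$. By (7), and by Jensen's inequality for the second bound,
$$
|u^+-u^-|\le C\omega\chi\Big\{\frac{\beta(x)}{N^{1/2}}+\frac{(1+v)^{14}}{N}\Big\},\qquad
\frac1{u^+}\le\frac{C(1+v)^8}{\chi}. \tag{9}
$$

*Step 4: the excess Bayes risk.* Consider the prior $\chi\Pi$ and the action $z\delta_i^B$, $z>0$. Up to terms free of $z$, the posterior loss times the marginal density equals
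$$
C\,g\{P^+(A_x)P^-(A_x)\}^{1/2}(zu^++u^-/z)\ \text{ under } L_1,\qquad
gP(A_x)(zu^+-u^-\ln z)\ \text{ under } L_2 .
$$
In each case the last factor at $z=1$ exceeds its minimum by at most $(u^+-u^-)^2/u^+$. Let $\mathcal E$ be the integral of the excess posterior loss of $\delta_i^B$. By (7) and (9),
$$
\mathcal E\le C\int g\,e^{-cv}\,\frac{\omega^2\chi}{N}\Big\{\beta(x)^2+\frac1N\Big\}\,dx .
$$

By (8), $\beta^2\le C(1+v)^2e^{\zeta(Cv-c\gamma)}$ for every $\zeta\in[0,1]$. If $\gamma\ge0$, take $\zeta$ to be a small fixed number. If $\gamma<0$, take $\zeta=0$ and use $v\ge|\gamma|$. Thus $\beta^2$ may be replaced by $e^{-c|\gamma|}$ after decreasing $c$. Moreover,
$$
\frac{\omega^2\chi}{N}\le\Phi(N):=2\alpha^2N^{-1-\alpha}+2M^{-1-\alpha}(1+N/M)^{-2},
$$
and $\Phi$ is decreasing.

If $D\neq\emptyset$, let $w=\max_{j\in D}x_j-\min_{j\in D}x_j$. Every element of $D$ equals or lies above an element of $K$, so $g\le\min(1,e^{v-w})$. Taking $c\le1$, we obtain $ge^{-cv}\le e^{-cw}$.

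Replace the variables $(x_j)_{j\in D}$ by $x_D$ and their differences from one fixed member. The Jacobian is one. We have $|x_j-x_D|\le w+\ln k$ for $j\in D$, and $e^{-c|\gamma|}\le\sum_{j\ne i}e^{-(c/2)|x_i-x_j|}$. Integrating out the differences gives
$$
\mathcal E\le C\iint\Phi(N)\Big\{\sum_{B\in J}e^{-c|(1-\kappa)x_i-\ell_B|}+\frac1N\Big\}\,dx_i\,d\ell ,
$$
where $\ell=(\ell_B(x))_{B\in J}$ has dimension at most two.

In the first term, bound $\Phi(N)$ by $\Phi(1+|\ell|^2)$ and integrate over $x_i$, using $\kappa<1$. For $y\ge1$, the set $\{\ell:1+|\ell|^2\le y\}$ has volume at most $Cy$. For the second term, the set $\{(x_i,\ell):N\le y\}$ has volume at most $Cy^2$. Summing over dyadic shells in both terms yields
$$
\mathcal E\le C\sum_{q\ge0}2^q\Phi(2^q)\le C(\alpha+M^{-\alpha}). \tag{10}
$$

The same change of variables bounds the total mass of $\chi\Pi$ by $C\iint\chi\,dx_i\,d\ell<\infty$. The BAEE has constant finite risk, so the minimal Bayes risk is finite. By (10), the Bayes risk of $\delta_i^B$ is finite too.

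*Step 5: conclusion.* Suppose that $\delta'$ has risk nowhere larger than that of $\delta_i^B$ and differs from it on a set of positive measure. The sampling densities are everywhere positive and the loss is strictly convex in $\ln\delta$. Hence $\delta''=(\delta'\delta_i^B)^{1/2}$ has strictly smaller risk wherever the risk of $\delta_i^B$ is finite, and so $\Pi$-almost everywhere.

Take $M=e^{1/\alpha^2}$ and let $\alpha\to0$. Then $\chi\to1$ pointwise, and Fatou's lemma with (10) gives
$$
0<\int\{R(\sigma,\delta_i^B)-R(\sigma,\delta'')\}\,d\Pi\le\liminf_{\alpha\to0}\mathcal E=0 .
$$
This contradiction proves the theorem. ∎
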